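# RETURN TIMES AND THE LIMITS OF ALMOST COMPLETE CONVERGENCE OF CONDITIONAL HAZARD ESTIMATES FOR FUNCTIONAL ERGODIC DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation, uniformly on a compact interval, of the conditional hazard function at a fixed point $x$ in the support of a functional covariate. The covariates are stationary and ergodic, each response depends on the past only through its own covariate, and the conditional density lies in a known Hölder ball with exponents at most one. We prove that an almost completely consistent estimator exists if and only if the return time to every ball centred at $x$ has a finite second moment. For conditionally independent responses, a series test describes all attainable almost complete rates, for each covariate process. We evaluate the worst case of this test under polynomial return time tails. As a consequence, ergodicity and domination of the conditional small ball probabilities do not guarantee almost complete convergence for any estimator.

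AMS Mathematics Subject Classification: 62G05, 62G20, 60F15, 60G10.

Key words and phrases: conditional hazard, ergodic process, almost complete convergence, return time, lower bound.

## 1. Introduction

Almost complete (a.co.) convergence is the customary mode of convergence in nonparametric functional statistics [13]. It was established for a kernel estimator of the conditional hazard in [12], and recently for local linear regression under strong mixing in [22]. For functional ergodic data, [19] obtained almost sure rates in regression, and [2, 3] studied local linear estimators of the conditional density and distribution. Bassoudi, Belguerna, Daoudi and Laala [4] state that the local linear hazard estimator for ergodic data has uniform error

$$O\big(h_K^{b_1}+h_H^{b_2}\big)+O\Big(\sqrt{\tfrac{\log n}{nh_H\phi(h_K)}}\Big)\quad a.co., \tag{1}$$

where $h_K,h_H$ are bandwidths and $\phi$ is the small ball probability.

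For means of independent, identically distributed variables, complete convergence is equivalent to a finite second moment [16, 11], and its rates are described in [5]. We prove counterparts of these results for the problem of [4]. The decisive variable is the return time of the covariate to a ball. Only the law of a single return time matters for consistency, although successive return times may depend on each other and on past responses.

The lower bounds of [21, 8] for functional covariates concern quadratic risk and independent data. It is also known that the ergodic theorem has no universal speed [18], and that partitioning estimates can be inconsistent for ergodic data [15]. Two papers are closer to ours. Yakowitz, Györfi, Kieffer and Morvai [23] obtain almost sure consistency for all ergodic data when a Lipschitz constant is known, and we borrow their truncated telescoping series. Delattre and Gaïffas [10] bound the error under martingale noise by a random rate built from occupation times, and they use mixing to make this rate deterministic. To our knowledge, no earlier result gives a necessary and sufficient condition, over all estimators, for a.co. consistency or for an a.co. rate under a general ergodic design.

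Our results also locate (1) precisely. Its optimized order cannot be improved for any ergodic design with conditionally independent responses. In general it cannot be attained either (Remark 4.1). Our upper bounds are proved for an estimator of life table type, not for the local linear one.

Section 2 defines the estimator and Section 3 lists the assumptions. Section 4 contains the results and their proofs, including the case of unknown Hölder constants. Section 5 evaluates the rates in examples.

## 2. Model Formulation

Let $(X_i,Y_i)_{i\ge1}$ take values in $\mathcal F\times\mathbb R$. The space $\mathcal F$ carries a semi-metric $d$ (symmetric, with the triangle inequality) and its Borel $\sigma$-field. We call the law of $(X_i)$ the *design*. Fix $x\in\mathcal F$, and let $\|\cdot\|$ be the supremum norm on $\mathcal S=[0,1]$. For a family $f=(f^z)_{z\in\mathcal F}$ of densities with distribution functions $F^z$, the target is

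$$h_f(y)=\frac{f^x(y)}{1-F^x(y)},\qquad y\in\mathcal S .$$

An *estimator* is any sequence of functions $\widehat h_n$, computed from the first $n$ pairs, such that $\|\widehat h_n-g\|$ is measurable for continuous $g$. It is *a.co. consistent* if $\sum_n\mathbb P(\|\widehat h_n-h_f\|>\varepsilon)<\infty$ for all $\varepsilon>0$. It has *a.co. rate* $v_n$ if $\sum_n\mathbb P(\|\widehat h_n-h_f\|>Kv_n)<\infty$ for some $K$, which may depend on $f$.

Put $B_r=\{z:d(x,z)\le r\}$ and

$$\phi(r)=\mathbb P(X_1\in B_r),\qquad N_n(r)=\#\{i\le n:X_i\in B_r\},\qquad T_r=\min\{i\ge1:X_i\in B_r\}.$$

The *return time* $R_r$ has the law of $\min\{i\ge1:X_{1+i}\in B_r\}$ given $X_1\in B_r$.

Let $\tau_1<\tau_2<\cdots$ be the times of the visits to $B_r$. Divide $\mathcal S$ into $M$ equal intervals. For $y$ in such an interval $I$, with left endpoint $y_I$, set

$$\widehat h[r,M,k](y)=M\,\frac{\#\{i\le k:Y_{\tau_i}\in I\}}{\#\{i\le k:Y_{\tau_i}\ge y_I\}},\qquad 0/0=0 .$$

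Given $b_1,b_2\in(0,1]$ and $L\ge2$, define for $j\ge0$

$$\varepsilon_j=\frac{2^{-j}}{6L^2},\qquad r_j=\varepsilon_j^{1/b_1},\qquad M_j=\lceil\varepsilon_j^{-1/b_2}\rceil,\qquad D=8L^4 .$$

Let $\widehat h_{j,n}=\widehat h[r_j,M_j,k]$, where $k$ is the largest power of two not exceeding $N_n(r_j)$. If $N_n(r_j)=0$, let $\widehat h_{j,n}=0$. With $[u]_c$ the truncation of $u$ to $[-c,c]$, our estimator is

$$\widetilde h_n=\widehat h_{0,n}+\sum_{j\ge0}\big[\widehat h_{j+1,n}-\widehat h_{j,n}\big]_{2D\varepsilon_j}. \tag{2}$$

It uses $b_1,b_2,L$ but no knowledge of the design.

## 3. Assumptions and Notations

Let $\mathfrak F_i$ be generated by the first $i$ pairs, and $\mathfrak G_i$ by $\mathfrak F_i$ and $X_{i+1}$.

**(A1)** The sequence $(X_i)$ is strictly stationary and ergodic, and $\phi(r)>0$ for all $r>0$.

**(A2)** The family $f$ belongs to the set $\Sigma=\Sigma(b_1,b_2,L)$ defined by $f^z\le L$, $\ 1-F^x(1)\ge1/L$ and, for all $z,z',y,y'$,
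$$|f^z(y)-f^{z'}(y')|\le L\big(d(z,z')^{b_1}+|y-y'|^{b_2}\big),\qquad |F^z(y)-F^{z'}(y)|\le L\,d(z,z')^{b_1}.$$

**(A3)** Given $\mathfrak G_{i-1}$, the variable $Y_i$ has density $f^{X_i}$.

**(A4)** For a given $p>1$, $\ \sup_{r,t>0}t^p\,\mathbb P(\phi(r)R_r>t)<\infty$.

**(A5)** For all $i$ and $r>0$, $\ 0<\mathbb P(X_i\in B_r\mid\mathfrak F_{i-1})\le\bar\phi(r)$ almost surely, where $\bar\phi$ is deterministic and $\bar\phi(r)/\phi(r)\to1$ as $r\to0$.

Assumptions (A2) and (A3) correspond to (H2) and (H4)(iii) of [4]. Assumption (A3) allows future covariates to depend on past responses, as in autoregression. Assumption (A4) serves only to obtain explicit rates. Assumption (A5) gives the domination in (H1) of [4], with the limit in (H1)(iii) taken as the radius shrinks. Our upper bounds do not use it, but the examples of Theorem 4.4 satisfy it.

For a given design, $\mathbb P_f$ denotes the law under which the $Y_i$ are independent with densities $f^{X_i}$, conditionally on all the covariates. Under (A1), the pairs are then stationary and ergodic, and they satisfy (A3). A positive sequence $v_n\to0$ is *attainable* for the design if some estimator has a.co. rate $v_n$ under $\mathbb P_f$ for every $f\in\Sigma$. This estimator may depend on the design.

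With $s=2+1/b_2$ and $0<\varepsilon<1$, put

$$m(\varepsilon)=\varepsilon^{-s}\log\frac1\varepsilon,\qquad \kappa(\varepsilon)=\frac{m(\varepsilon)}{\phi(\varepsilon^{1/b_1})},\qquad \Psi_n(\varepsilon)=\mathbb E\Big[1\wedge\varepsilon^{-1/b_2}\exp\big(-\varepsilon^sN_n(\varepsilon^{1/b_1})\big)\Big].$$

All three are non-increasing in $\varepsilon$. Series involving them start from a sufficiently large $n$. The letters $C,c$ denote positive constants.

## 4. Main results

**Theorem 4.1.** *For a design satisfying (A1), the following are equivalent.*

*(a) Some estimator is a.co. consistent under $\mathbb P_f$ for every $f\in\Sigma$.*

*(b) $\mathbb ER_r^2<\infty$ for every $r>0$.*

*(c) The estimator $\widetilde h_n$ is a.co. consistent for every process with this design that satisfies (A2) and (A3).*

**Theorem 4.2.** *For a design satisfying (A1), a positive sequence $v_n\to0$ is attainable if and only if*
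$$\sum_n\Psi_n(Cv_n)<\infty\quad\text{for some }C.$$
*The single estimator $\widetilde h_n$ attains every attainable rate.*

**Corollary 4.3.** *Assume (A1), let $\phi$ be continuous, and let $v_n^*$ solve $nv^s\phi(v^{1/b_1})=\log n$. No sequence $v_n=o(v_n^*)$ is attainable. If the $X_i$ are independent, then $v_n^*$ is attainable.*

The sequence $v_n^*$ is the order of (1) when its three terms are balanced.

**Theorem 4.4.** *Let $p>1$ and consider, for a positive sequence $v_n\to0$, the condition*
$$\sum_n\Big(\frac{\kappa(Cv_n)}{n}\Big)^{p-1}<\infty\quad\text{for some }C. \tag{3}$$

*(a) Under (A1)–(A4), condition (3) implies that $\widetilde h_n$ has a.co. rate $v_n$.*

*(b) Let $\mu$ be any probability on $\mathcal F$ that charges every $B_r$, $r>0$, and under which $d(x,\cdot)$ has no atoms. There is a $\beta$-mixing design with marginal $\mu$, satisfying (A1), (A4) and, under every $\mathbb P_f$, (A5), for which a non-increasing $v_n$ is attainable if and only if (3) holds. If $p\le2$, then for this design no estimator is a.co. consistent under all $\mathbb P_f$, $f\in\Sigma$.*

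**Remark 4.1.** The hypotheses of [4] not covered by (A1)–(A3) and (A5) concern only the marginal law, the locating function, the kernels and the bandwidths. They hold, for instance, for the uniform law on $[-1,1]$, $x=0$, the signed distance, the box kernel, a Gaussian $H$ and $h_K=h_H=1/\log n$. The bound (1) then tends to zero. Theorem 4.4(b) with $p=2$ therefore shows that [4, Theorem 4.1] needs a further assumption, and that no change of estimator can replace it.

One might instead impose (H1)(iii) of [4], with deterministic majorants, at every fixed radius. Then $\mathbb E|\mathbb P(X_i\in B_r\mid\mathfrak F_{i-1})-\phi(r)|$, which is non-decreasing in $i$, would have Cesàro limit zero. The distances $d(x,X_i)$ would thus be independent. Our examples do not contradict results that postulate a.co. convergence of the averaged conditional probabilities themselves.

The last theorem shows that the known constants in (2) cannot simply be dispensed with.

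**Theorem 4.5.** *(a) There is an estimator, depending on none of $b_1,b_2,L$ or the design, that is a.co. consistent whenever (A1)–(A3) hold and $\mathbb E[R_r^2\log R_r]<\infty$ for all $r>0$.*

*(b) Suppose that $\mathcal F$ contains points $z_0,z_1,\dots$ with $0<d(x,z_i)\to0$. Let $\Lambda\ge0$ be non-decreasing with $\Lambda(n)=o(\log n)$. No single estimator is a.co. consistent under $\mathbb P_f$ for all $f\in\bigcup_L\Sigma(b_1,b_2,L)$ and all designs that satisfy (A1) and $\mathbb E[R_r^2\Lambda(R_r)]<\infty$ for all $r>0$.*

The proofs rest on five lemmas. The identity in the first is due to Kac [17].

**Lemma 4.6.** *Under (A1), $\mathbb P(T_r=n)=\phi(r)\mathbb P(R_r\ge n)$ for $n\ge1$. Hence*
$$\mathbb P(T_r>n)=\phi(r)\,\mathbb E(R_r-n)_+,\qquad \mathbb ET_r=\tfrac12\phi(r)\,\mathbb E[R_r(R_r+1)].$$
*Moreover, (A4) holds if and only if $\mathbb P(T_r>a)\le C(a\phi(r))^{1-p}$ for some $C$ and all $a,r>0$.*

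**Lemma 4.7.** *Assume (A1), and write $T=T_r$, $N_n=N_n(r)$. For integers $n,k\ge1$,*
$$\mathbb P(N_n<k)\le2\,\mathbb P\big(T>\tfrac n{2k}\big). \tag{4}$$
*If an event $E$ satisfies $\mathbb P(E\mid T)\le\eta$, then for every $\delta>0$,*
$$\mathbb P(E\cap\{N_n<k\})\le\eta\,\mathbb P\big(T>\tfrac{\delta n}{4k}\big)+\delta\,\mathbb P\big(T>\tfrac n{4k}\big). \tag{5}$$

**Lemma 4.8.** *Assume (A1)–(A3), and let $\max(r^{b_1},M^{-b_2})\le\varepsilon\le\varepsilon_0$. Then*
$$\mathbb P\big(\|\widehat h[r,M,k]-h_f\|>D\varepsilon\ \big|\ T_r\big)\le4M\exp\Big(-\frac{k\varepsilon^2}{2M}\Big).$$
*Under $\mathbb P_f$ the same bound holds conditionally on all the covariates.*

**Lemma 4.9.** *Assume (A1)–(A3). For $\varepsilon\le\varepsilon_0/4$, put $e_n(\varepsilon)=\mathbb P(\|\widetilde h_n-h_f\|>40D\varepsilon)$. Then, with $C$ independent of $n$ and $\varepsilon$:*

*(i) $\sum_ne_n(\varepsilon)\le C\,m(\varepsilon)\,\mathbb ET_{\varepsilon^{1/b_1}}$;*

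*(ii) under (A4), $e_n(\varepsilon)\le C(\kappa(\varepsilon)/n)^{p-1}$;*

*(iii) under $\mathbb P_f$, $e_n(\varepsilon)\le\Psi_n(\varepsilon)$.*

**Lemma 4.10.** *For $i\ge0$, let $\mu_i$ be probabilities on $\mathcal F$, let $t_i\ge1$, and let $\pi_i>0$ have sum one. There is a stationary $\beta$-mixing design with marginal $\sum_i\pi_i\mu_i$ such that:*

*(i) for $n\le t_i$, the law of $(X_1,\dots,X_n)$ is at least $\frac12\pi_i\mu_i^{\otimes n}$;*

*(ii) $\mathbb P(T_r>n)\le\sum_i\pi_i\exp(-n\mu_i(B_r))$;*

*(iii) $\mathbb P_f(X_t\in B_r\mid\mathfrak F_{t-1})$ is a convex combination of the numbers $\mu_i(B_r)$.*

*Proof of Lemma 4.6.* By stationarity,
$$\mathbb P(T_r>n-1)=\mathbb P(X_2,\dots,X_n\notin B_r)=\mathbb P(T_r>n)+\phi(r)\mathbb P(R_r\ge n).$$
Since $T_r<\infty$ almost surely, summation gives the other two identities. For integers $n$ we thus have
$$\mathbb P(T_r>n)=\int_{n\phi(r)}^\infty\mathbb P(\phi(r)R_r>t)\,dt.$$
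So (A4) gives the stated bound for $a\ge1$, and the bound is trivial for $a<1$. The converse follows from $\mathbb P(T_r>a)\ge a\phi(r)\mathbb P(R_r>2a)$. □

*Proof of Lemma 4.7.* For $t\ge0$, let $T^{(t)}=\min\{i\ge1:X_{t+i}\in B_r\}$, which has the law of $T$. We use the following counting fact.

$(*)$ If $(t_0,t_0+n]$ contains fewer than $k$ visits, then at most $ak$ integers $t\in[t_0,t_0+n)$ satisfy $T^{(t)}\le a$.

Indeed, $t+T^{(t)}$ is either a visit in this window or the first visit after it. Each of these at most $k$ visits accounts for at most $a$ such integers $t$.

Take $t_0=0$ and $a=n/(2k)$. On $\{N_n<k\}$, at least $n/2$ of the integers $t\in[0,n)$ satisfy $T^{(t)}>a$. Markov's inequality gives (4).

Now take $a=\delta n/(4k)$ and $n'=\lceil n/2\rceil$. Let $V$ count the integers $t\in[0,n')$ such that $T^{(t)}\le a$ and $(t,t+n]$ contains fewer than $k$ visits. By stationarity, $\mathbb EV=n'\,\mathbb P(T\le a,N_n<k)$.

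If $V>0$, apply $(*)$ at the smallest counted integer $t_0$ to get $V\le ak$. Moreover, $(t_0,t_0+n]$ contains $\{n',\dots,n\}$. This set has at least $n/2$ elements and then contains fewer than $k$ visits. So (4) gives $\mathbb P(V>0)\le2\mathbb P(T>n/(4k))$, and
$$\mathbb P(T\le a,N_n<k)\le\frac{4ak}{n}\,\mathbb P\big(T>\tfrac n{4k}\big)=\delta\,\mathbb P\big(T>\tfrac n{4k}\big).$$
Adding $\mathbb P(E\cap\{T>a\})\le\eta\,\mathbb P(T>a)$ proves (5). □

*Proof of Lemma 4.8.* The $\tau_i$ are finite stopping times for $\mathcal H_t=\mathfrak G_{t-1}$, and $\tau_1=T_r$. Given $\mathcal H_{\tau_i}$, the variable $Y_{\tau_i}$ has density $f^{X_{\tau_i}}$, and it is $\mathcal H_{\tau_{i+1}}$-measurable.

We use Freedman's inequality [14]. If martingale differences are bounded by one and their conditional variances have sum at most $v$, then their sum exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2v+2t))$. Apply it, given $\mathcal H_{\tau_1}$, to the conditionally centred indicators of:

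- $\{Y_{\tau_i}\in I\}$, $i\le k$, with $v=kL/M$ and $t=kL\varepsilon/M$;
- $\{Y_{\tau_i}\ge y_I\}$, $i\le k$, with $v=k$ and $t=kL\varepsilon$.

Each of these $2M$ deviations has probability at most $2\exp(-k\varepsilon^2/(2M))$. Suppose that none occurs. For $z\in B_r$ and $y\in I$, (A2) gives
$$\Big|M\int_If^z-f^x(y)\Big|\le2L\varepsilon,\qquad |F^z(y_I)-F^x(y)|\le2L\varepsilon.$$
Hence $\widehat h[r,M,k](y)=\widehat f/\widehat G$ with $|\widehat f-f^x(y)|\le3L\varepsilon$ and $|\widehat G-(1-F^x(y))|\le3L\varepsilon$. Since $\varepsilon\le1/(6L^2)$, we have $\widehat G\ge1/(2L)$. The error is therefore at most $6L^2\varepsilon+6L^4\varepsilon\le D\varepsilon$.

Under $\mathbb P_f$, the same argument applies with all the covariates added to each $\mathcal H_t$. □

*Proof of Lemma 4.9.* Choose $j$ with $4\varepsilon\le\varepsilon_j<8\varepsilon$. Suppose that $\|\widehat h_{l,n}-h_f\|\le D\varepsilon_l$ for all $l\le j$. Then the terms of (2) with index below $j$ are not truncated, and the remaining terms have total size at most $4D\varepsilon_j$. So $\|\widetilde h_n-h_f\|\le5D\varepsilon_j<40D\varepsilon$. Therefore
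$$\{\|\widetilde h_n-h_f\|>40D\varepsilon\}\subset\bigcup_{l\le j}\{\|\widehat h_{l,n}-h_f\|>D\varepsilon_l\}. \tag{6}$$

Fix $l\le j$, and let $k_l$ be the least power of two not below $4M_l\varepsilon_l^{-2}\log(4M_l)$. Then $k_l\le Cm(\varepsilon_l)\le C2^{l-j}m(\varepsilon)$. Let $E_0$ be the sure event and $\eta_0=1$. For $i\ge1$, let
$$E_i=\{\|\widehat h[r_l,M_l,2^{i-1}k_l]-h_f\|>D\varepsilon_l\},\qquad \eta_i=\exp(-2^{i-1}).$$
By Lemma 4.8, $\mathbb P(E_i\mid T_{r_l})\le\eta_i$. The $l$-th event on the right of (6) lies in $\bigcup_{i\ge0}\big(E_i\cap\{N_n(r_l)<2^ik_l\}\big)$. For $q>0$ and $\delta_i=\eta_i^{1/(q+1)}$, inequality (5) bounds its probability by
$$\sum_{i\ge0}\Big[\delta_i^{q+1}\,\mathbb P\Big(T_{r_l}>\frac{\delta_in}{2^{i+2}k_l}\Big)+\delta_i\,\mathbb P\Big(T_{r_l}>\frac n{2^{i+2}k_l}\Big)\Big]. \tag{7}$$

For (i), take $q=1$ and use $\sum_{n\ge1}\mathbb P(T>n/u)\le u\,\mathbb ET$. The sum of (7) over $n$ is at most $8k_l\,\mathbb ET_{r_l}\sum_i2^i\delta_i$. For (ii), take $q=p-1$. By Lemma 4.6, (7) is at most $C\big(k_l/(n\phi(r_l))\big)^q\sum_i2^{iq}\delta_i$. Both series in $i$ converge. Since $r_l\ge\varepsilon^{1/b_1}$, summation over $l\le j$ proves (i) and (ii).

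For (iii), condition on the covariates. The estimate $\widehat h_{l,n}$ uses at least $N_n(r_l)/2$ visits, and $M_l\le2\varepsilon_l^{-1/b_2}$. By Lemma 4.8, the union in (6) has conditional probability at most
$$\sum_{l\le j}8\varepsilon_l^{-1/b_2}e^{-\varepsilon_l^sN_n(r_l)/8}\le16\,\varepsilon_j^{-1/b_2}e^{-\varepsilon_j^sN_n(r_j)/8}\le\Big(\varepsilon^{-1/b_2}e^{-\varepsilon^sN_n(\varepsilon^{1/b_1})}\Big)^2 .$$
Now use $1\wedge u^2\le1\wedge u$ and take expectations. □

*Proof of Lemma 4.10.* Let $(Z_t)$ be the following Markov chain. From state $i$, with probability $1/(2t_i)$, it is redrawn from the law proportional to $(\pi_j/t_j)_{j\ge0}$. Otherwise it stays at $i$. This chain is irreducible and aperiodic with invariant law $(\pi_i)$, so its stationary version is $\beta$-mixing.

Given the chain, draw the $X_t$ independently with laws $\mu_{Z_t}$. This preserves $\beta$-mixing and gives (iii). For $n\le t_i$, we have $\mathbb P(Z_1=\dots=Z_n=i)\ge\pi_i/2$, which gives (i). Finally, by convexity,
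$$\mathbb P(T_r>n\mid Z)\le\exp\Big(-\sum_{t\le n}\mu_{Z_t}(B_r)\Big)\le\frac1n\sum_{t\le n}\exp\big(-n\mu_{Z_t}(B_r)\big).$$
Taking expectations gives (ii). □

The lower bounds use the functions
$$f_*(y)=\tfrac14(2-|y-1|)_+,\qquad \psi(y)=\sin(2\pi y)\,\mathbb I_{[0,1]}(y).$$
The density $f_*$ is at most $1/2$, is at least $1/4$ on $\mathcal S$, has $b_2$-Hölder constant at most $1/2$, and has mass $1/2$ on $(1,\infty)$. We also regard it as a family in $\Sigma$ that is constant in $z$, with hazard $h_*$. The function $\psi$ has $b_2$-Hölder constant at most $2\pi$ and integral zero, and $\int_{-\infty}^y\psi\ge0$ for all $y$.

*Proof of Theorem 4.1.* Lemmas 4.6 and 4.9(i) show that (b) implies (c), and (c) clearly implies (a).

Suppose that (b) fails at some $r$, so that $\mathbb ET_r=\infty$. Put $\varepsilon=1\wedge r^{b_1}$ and
$$f^z=f_*+\tfrac18\big(\varepsilon-d(x,z)^{b_1}\big)_+\psi .$$
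Then $f\in\Sigma$ and $h_f(1/4)\ge h_*(1/4)+\varepsilon/8$. Since $f^z=f_*$ outside $B_r$, the laws of the first $n$ pairs under $\mathbb P_f$ and $\mathbb P_{f_*}$ coincide on $\{T_r>n\}$. For every estimator, therefore,
$$\mathbb P_f\big(\|\widehat h_n-h_f\|>\tfrac\varepsilon{20}\big)+\mathbb P_{f_*}\big(\|\widehat h_n-h_*\|>\tfrac\varepsilon{20}\big)\ge\mathbb P(T_r>n).$$
The right side is not summable, so (a) fails. □

*Proof of Theorem 4.2.* Sufficiency, with the estimator $\widetilde h_n$, follows from Lemma 4.9(iii). For necessity, let $\widehat h_n$ attain $v_n$. We first make the constants locally uniform in $f$. We then use a prior with perturbations at all scales, in the manner of the individual lower bounds of [1].

*Step 1: local uniformity.* The set $\Sigma$ is convex, bounded and complete for the metric
$$\Delta(f,g)=\sup_z\big(\|f^z-g^z\|_{L^\infty(\mathbb R)}+\|f^z-g^z\|_{L^1(\mathbb R)}\big).$$
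The hazard $h_f$ is continuous in $f$, and so is the law of $n$ pairs in total variation. Hence $f\mapsto\mathbb P_f(\|\widehat h_n-h_f\|>t)$ is lower semicontinuous. The sets
$$\Sigma_K=\Big\{f\in\Sigma:\ \sum_n\mathbb P_f(\|\widehat h_n-h_f\|>Kv_n)\le K\Big\},\qquad K\in\mathbb N,$$
are therefore closed, and they cover $\Sigma$. By Baire's theorem, some $\Sigma_K$ has an interior point $g$ relative to $\Sigma$.

For small $\theta\in(0,1)$, the family $\bar f=(1-\theta)g+\theta f_*$ is also interior to $\Sigma_K$. It satisfies the three upper bounds in (A2) with $L-\theta$ in place of $L$, and $\bar f^z\ge\theta/4$ on $\mathcal S$.

*Step 2: the prior.* For $j\ge j_0\ge2$, put $\eta_j=4^{-j}$, $w_j=\eta_j^{1/b_2}$ and $J_j=\lceil w_j^{-1/2}\rceil$. We have $\sum_jJ_jw_j\le\sum_j2^{1-j}\le1$. So $\mathcal S$ contains disjoint open intervals $I_{j,l}$ of length $w_j$, for $j\ge j_0$ and $1\le l\le J_j$. Let $\psi_{j,l}$ be $\psi$ transported affinely to $I_{j,l}$, and let $\psi_{j,0}=0$. For $\omega_j\in\{0,\dots,J_j\}$ and $c_0=\theta/16$, define
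$$f_\omega^z=\bar f^z+c_0\sum_{j\ge j_0}\big(\eta_j-d(x,z)^{b_1}\big)_+\psi_{j,\omega_j}.$$

At each $y$ at most one term is non-zero. The perturbation is thus bounded by $c_0\eta_{j_0}$, with Hölder constants $c_0$ in $z$ and $4\pi c_0<\theta$ in $y$. It is supported in $\mathcal S$ and has integral zero. So $f_\omega\in\Sigma$ and $\Delta(f_\omega,\bar f)\le2c_0\eta_{j_0}$. Choose $j_0$ so large that every $f_\omega$ lies in $\Sigma_K$.

Let the $\omega_j$ be independent, equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,J_j\}$. Then
$$\sum_n\mathbb E_\omega\,\mathbb P_{f_\omega}\big(\|\widehat h_n-h_{f_\omega}\|>Kv_n\big)\le K. \tag{8}$$

*Step 3: testing at one scale.* For large $n$, choose $j\ge j_0$ with $3Kv_n/c_0\le\eta_j<12Kv_n/c_0$. Fix the covariates and all coordinates of $\omega$ except $\omega_j$. Write $J=J_j$. Let $Q_l$ and $h_l$ be the law of $(Y_1,\dots,Y_n)$ and the hazard when $\omega_j=l$.

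Take $l\ge1$. At the point where $\psi_{j,l}=1$, we have $h_l\ge h_{\bar f}+c_0\eta_j$, whereas $h_{l'}=h_{\bar f}$ for $l'\ne l$. The events $A_l=\{\|\widehat h_n-h_l\|\le Kv_n\}$, $0\le l\le J$, are therefore disjoint. Furthermore,
$$\int\Big(\frac{dQ_l}{dQ_0}\Big)^2dQ_0\le\Big(1+\frac{4c_0^2\eta_j^2w_j}{\theta}\Big)^{N_n(\eta_j^{1/b_1})}\le W:=\exp\Big(\tfrac12\eta_j^sN_n(\eta_j^{1/b_1})\Big).$$
Two applications of the Cauchy–Schwarz inequality give
$$\frac1J\sum_{l=1}^JQ_l(A_l)\le\frac1J\sum_{l=1}^J\sqrt{WQ_0(A_l)}\le\sqrt{\frac{WQ_0(A_0^c)}J}.$$
Either $Q_0(A_0^c)\ge J/(4W)$, or the left side is at most $1/2$. In both cases
$$\frac12Q_0(A_0^c)+\frac1{2J}\sum_{l=1}^JQ_l(A_l^c)\ge\frac18\Big(1\wedge\frac JW\Big)\ge\frac18\Big(1\wedge\frac{J^2}{W^2}\Big).$$

Since $J^2\ge\eta_j^{-1/b_2}$, integration shows that the $n$-th term of (8) is at least $\Psi_n(\eta_j)/8\ge\Psi_n(12Kv_n/c_0)/8$. The series of the theorem thus converges with $C=12K/c_0$. □

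*Proof of Corollary 4.3.* For $\varepsilon\le v_n^*<1$, Jensen's inequality gives
$$\Psi_n(\varepsilon)\ge\exp\big(-n\varepsilon^s\phi(\varepsilon^{1/b_1})\big)\ge1/n.$$
For independent covariates, $\varepsilon=2v_n^*$ and large $n$, the binomial generating function gives
$$\Psi_n(\varepsilon)\le\varepsilon^{-1/b_2}\exp\big(-\tfrac12n\varepsilon^s\phi(\varepsilon^{1/b_1})\big)\le n\cdot n^{-4}.$$
Both claims now follow from Theorem 4.2. □

*Proof of Theorem 4.4.* Part (a) follows from Lemma 4.9(ii). For (b), put $q=p-1$.

*Construction.* Let $\pi_0=3/4$, and let $\pi_i$, $i\ge1$, be proportional to $2^{-iq}$ with sum $1/4$. For $i\ge1$, let $g_i$ be the probability density on $(0,1)$ that equals $1$ on $(0,2^{-iq-1}]$, equals $2^{-i}$ on $(2^{-iq-1},1/2]$, and is constant on $(1/2,1)$. This constant lies in $[1,2]$. Put
$$g_0=\tfrac43\Big(1-\sum_{i\ge1}\pi_ig_i\Big).$$
Then $g_0$ is a density, $g_0\ge2/3$ everywhere, and $g_0\ge1\ge g_i$ on $(0,1/2]$. By dominated convergence, $g_0(u)\to1$ as $u\to0$.

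With $\phi(r)=\mu(B_r)$, the variable $U(z)=\phi(d(x,z))$ is uniform under $\mu$. Apply Lemma 4.10 with $d\mu_i=g_i(U)\,d\mu$ and $t_i=2^{iq}$. The marginal is $\mu$, because $\sum_{i\ge0}\pi_ig_i=1$. Also $\mu_i(B_r)=\int_0^{\phi(r)}g_i$.

Assumption (A5) holds with $\bar\phi(r)=\mu_0(B_r)$ when $\phi(r)\le1/2$, and $\bar\phi(r)=1$ otherwise. Since $\mu_i(B_r)\ge2^{-i-1}\phi(r)$ for all $i\ge0$,
$$\mathbb P(T_r>n)\le C\sum_{i\ge0}2^{-iq}\exp\big(-2^{-i-1}n\phi(r)\big)\le C(n\phi(r))^{-q}.$$
So (A4) holds by Lemma 4.6. In the other direction,
$$\mu_i(B_r)\le2^{-iq-1}+2^{-i}\phi(r)\qquad\text{if } i\ge1,\ \phi(r)\le1/2. \tag{9}$$

*Necessity of (3).* Let $\varepsilon$ be so small that $r=\varepsilon^{1/b_1}$ satisfies $\phi(r)\le1/2$ and $m(\varepsilon)\ge2$. Take the least $i\ge1$ with
$$2^{-iq}\le\min\{1/n,\ (\kappa(\varepsilon)/(4n))^q\}.$$
Then $n\le t_i$. By (9), the mean of $N_n(r)$ under $\mu_i^{\otimes n}$ is at most $1/2+m(\varepsilon)/4\le m(\varepsilon)/2$. Markov's inequality and Lemma 4.10(i) give $\mathbb P(N_n(r)\le m(\varepsilon))\ge\pi_i/4$. On this event the integrand defining $\Psi_n(\varepsilon)$ equals one. Hence
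$$\Psi_n(\varepsilon)\ge c\,\min\{1/n,\ (\kappa(\varepsilon)/n)^q\}.$$

Let $v_n$ be non-increasing and attainable. By Theorem 4.2, $\sum_n\min(1/n,a_n)<\infty$, where $a_n=(\kappa(Cv_n)/n)^q$ for some $C$. For $n\le n'<2n$ we have $a_{n'}\ge2^{-q}a_n$. If $a_n>1/n$, this block of indices contributes at least $2^{-q-1}$ to the convergent series. So $a_n\le1/n$ for all large $n$, and (3) follows. Sufficiency of (3) is part (a).

*The case $p\le2$.* Here $q\le1$. Fix $r$ with $\phi(r)\le1/2$, and take the least $i$ with $2^{iq}\ge2n$. By (9), $n\mu_i(B_r)\le1/2$. Therefore $\mathbb P(T_r>n)\ge\pi_i/4\ge c/n$. By Lemma 4.6, $\mathbb ER_r^2=\infty$, and Theorem 4.1 applies. □

*Proof of Theorem 4.5.* (a) For $n\ge2$, put $k_{j,n}=\lceil j^2\log n\rceil$. Use $\widehat h[1/j,j,k_{j,n}]$ with the largest $j\ge1$ such that $N_n(1/j)\ge k_{j,n}$, and use zero if there is none.

Given $\varepsilon\le\varepsilon_0$, choose an integer $j_0\ge8\varepsilon^{-2}$ with $j_0^{-\min(b_1,b_2)}\le\varepsilon$. By (4) and Lemma 4.8, the error exceeds $D\varepsilon$ with probability at most
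$$2\,\mathbb P\Big(T_{1/j_0}>\frac n{2k_{j_0,n}}\Big)+\sum_{j\ge j_0}4j\,n^{-j\varepsilon^2/2}.$$
The second term is $O(n^{-2})$. The first is summable because, by Lemma 4.6, $\mathbb E[T_r\log T_r]\le\mathbb E[R_r^2\log R_r]<\infty$.

(b) Suppose that $\widehat h_n$ is such an estimator. We use a change of measure of the kind found in adaptive estimation [20, 7]. Put
$$S(\lambda)=\sum_{n\ge1}\Lambda(2n)e^{-n\lambda}.$$
This is finite for $\lambda>0$ and is $o(\lambda^{-1}\log(1/\lambda))$ as $\lambda\to0$. We can therefore choose integers $3\le n_1<n_2<\cdots$ such that, with $\lambda_i=(\log n_i)/n_i$,
$$\sum_i1/n_i<1,\qquad\sum_iS(\lambda_i)/n_i<\infty.$$

Let $A_i$ be the event that $\|\widehat h_n-h_*\|>1/20$ for at least half of the indices $n\le n_i$. Write $Q_{\nu,f}$ for the law of independent pairs with covariate law $\nu$ and conditional densities $f$.

*Step 1.* Let $\nu$ be a probability carried by finitely many of the $z_j$, and put $\nu_i=(1-\lambda_i)\nu+\lambda_i\delta_{z_i}$. We claim that
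$$Q_{\nu_i,f_*}(A_i)\ge n_i^{-1/2}\quad\text{for all large }i. \tag{10}$$

Apply Lemma 4.10 with $\mu_0=\delta_x$, $t_0=1$ and, for $i\ge1$,
$$\pi_i=\frac1{n_i},\qquad t_i=n_i,\qquad \mu_i=\Big(1-\frac1{2n_i}\Big)\nu_i+\frac1{2n_i}\delta_x .$$
For each $r$, we have $\mu_i(B_r)>0$ for all $i$ and $\mu_i(B_r)\ge\lambda_i$ for large $i$. Lemma 4.6, keeping only the terms $n\ge R_r/2$, and Lemma 4.10(ii) give
$$\frac{\phi(r)}8\,\mathbb E[(R_r^2-1)\Lambda(R_r)]\le\sum_{n\ge1}\Lambda(2n)\,\mathbb P(T_r>n)\le\sum_{i\ge0}\pi_iS(\mu_i(B_r))<\infty .$$
So $\widehat h_n$ must be a.co. consistent for this design.

Let $f^z=f_*+a(z)\psi/8$, where $a:\mathcal F\to[0,1]$ is Lipschitz, equals one near $x$, and vanishes on the support of $\nu$. Then $f\in\Sigma(b_1,b_2,L)$ for some $L$, and $\|h_f-h_*\|\ge1/8$. The number $V$ of indices $n$ with $\|\widehat h_n-h_f\|>1/20$ has finite mean under $\mathbb P_f$. Outside $A_i$ we have $V\ge n_i/2$.

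By Lemma 4.10(i), $\mathbb P_f\ge Q_{\nu_i,f}/(4n_i)$ on the first $n_i$ pairs. Hence
$$Q_{\nu_i,f}(A_i^c)\le4n_i\,\mathbb P_f(V\ge n_i/2)\to0 .$$
On these pairs, the likelihood ratio of $Q_{\nu_i,f}$ to $Q_{\nu_i,f_*}$ has second moment at most $(1+\lambda_i/16)^{n_i}\le n_i^{1/16}$. By the Cauchy–Schwarz inequality, $Q_{\nu_i,f_*}(A_i)\ge Q_{\nu_i,f}(A_i)^2n_i^{-1/16}$, which proves (10).

*Step 2.* Start from $\nu^{(0)}=\delta_{z_0}$, and define
$$\nu^{(k)}=(1-\lambda_{i_k})\nu^{(k-1)}+\lambda_{i_k}\delta_{z_{i_k}}.$$
Here $i_1<i_2<\cdots$ are chosen so that (10) holds for $\nu=\nu^{(k-1)}$ and $i=i_k$, and so that $\lambda_{i_{k+1}}\le2^{-k}n_{i_k}^{-2}$. The $\nu^{(k)}$ converge in total variation to a law $\nu^{(\infty)}$, at distance at most $n_{i_k}^{-2}$ from $\nu^{(k)}$.

This limit charges every $z_{i_k}$. The independent design with marginal $\nu^{(\infty)}$ thus satisfies (A1) and has geometric return times. However,
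$$\sum_nQ_{\nu^{(\infty)},f_*}\big(\|\widehat h_n-h_*\|>\tfrac1{20}\big)\ge\frac{n_{i_k}}2\Big(n_{i_k}^{-1/2}-n_{i_k}^{-1}\Big)\longrightarrow\infty .$$
This contradicts the assumed consistency. □

## 5. Numerical Illustration

The values below are computed from the theorems. No simulation is involved.

*Polynomial small ball probabilities.* Let $\phi$ be continuous with $\phi(r)\asymp r^\gamma$ as $r\to0$, where $\gamma>0$. Put $\sigma=2+1/b_2+\gamma/b_1$, so that $v_n^*\asymp(\log n/n)^{1/\sigma}$. For $p>2$, consider
$$v_n=\Big(\frac{(\log n)^t}{n^{p-2}}\Big)^{1/((p-1)\sigma)}.$$
The terms of (3) are of order $n^{-1}(\log n)^{p-1-t}$. So this rate is guaranteed under (A1)–(A4) if and only if $t>p$. Up to logarithms, the worst-case effective sample size is $n^{(p-2)/(p-1)}$.

TABLE 1. Best guaranteed power of $1/n$ in the a.co. rate, for $b_1=b_2=\gamma=1$

| Tail order $p$ | $1<p\le2$ | $2.5$ | $3$ | $5$ | $10$ | independent data |
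|---|---|---|---|---|---|---|
| Power | no consistency | $1/12$ | $1/8$ | $3/16$ | $2/9$ | $1/4$ |

*Exponential small ball probabilities.* Let $\phi$ be continuous with $-\log\phi(r)\asymp r^{-\gamma}$, as for Brownian motion in the supremum norm with $x=0$ and $\gamma=2$. Then $v_n^*\asymp(\log n)^{-b_1/\gamma}$. For any $\delta>0$ we have $\kappa(Cv_n^*)=O(n^\delta)$ once $C$ is large. Hence (A4) guarantees the rate of independent data for every $p>2$, while for $p\le2$ it does not even guarantee a.co. consistency.

*Mixing covariates.* Under (A1), summable strong mixing coefficients $\alpha(n)$ imply condition (b) of Theorem 4.1. Results of this type appear in [9], and [6] reviews the mixing notions. To check the claim, put $u_n=\mathbb P(T_r>n)$. Then $u_{3n}\le u_n^2+\alpha(n)$, and $u_n\le1/6$ from some $n_0$ on. Hence
$$\sum_{n=3n_0}^Nu_n\le3\sum_{n=n_0}^Nu_{3n}\le\frac12\sum_{n=n_0}^Nu_n+3\sum_n\alpha(n),$$
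so $\mathbb ET_r<\infty$.

## 6. Conclusion

Under (A1)–(A3), the existence of an a.co. consistent estimator of the conditional hazard at $x$ is decided by the second moments of the return times. For conditionally independent responses, one series determines all attainable rates, and the estimator (2) attains each of them. The optimized rate in [4] is the best that any such ergodic design allows, but domination of the conditional small ball probabilities does not secure it. Theorems 4.1 and 4.4(a) allow the covariates to depend on past responses. We have not determined whether the exact test of Theorem 4.2 extends to that case.
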